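# Noise-Adaptive Low-Rank Matrix Completion: Universal Rank Scores and the Computational Price of Skewness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust estimator of a low-rank matrix is usually called optimal when it matches the rate for Gaussian errors. For a given error law, that rate can be far from the best one. This paper determines, up to logarithmic factors, what each log-concave error law permits when an incoherent $m\times m$ matrix of rank $r$ is completed from $n$ noisy entries. Error is measured outside a vanishing fraction of the rows and columns.

First, one convex program, the rank matrix lasso with new scores and a distribution-free penalty, attains for every such law a rate given by an explicit modulus of the Le Cam divergence. Second, for $r\le\sqrt m/\log m$ this rate is matched by a lower bound for low-degree algorithms, even those that know the law. Third, without computational limits the minimax rate is the Hellinger modulus. The two rates agree for symmetric laws, but can differ by a factor $r$ for skewed ones. With $\delta=rm/n$, exponential errors have minimax rate $\delta^2$ and computational rate $\min\{r\delta^2,\delta\}$. For these errors a polynomial gap also follows from the planted clique conjecture.

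**Keywords:** adaptive estimation, low-degree lower bound, matrix completion, rank-based loss, skewed error, statistical-computational gap

## 1. Introduction

Recovering a low-rank matrix from some of its entries is a basic problem in high-dimensional statistics, with uses in recommendation, imaging and localization. In the standard model one observes

$$y_l=\langle X_l,A_0\rangle+\varepsilon_l,\qquad l=1,\dots,n, \tag{1}$$

where $A_0\in\mathbb R^{m\times m}$ has rank $r$ and each $X_l$ selects one entry at random. For standard Gaussian errors, the optimal mean squared error per entry is of order $\delta=rm/n$, up to logarithms (Koltchinskii et al., 2011; Chen et al., 2020).

Many papers show that this rate survives when the errors are not Gaussian. Elsener and van de Geer (2018) used Lipschitz losses, Fan et al. (2021) truncated the data, and Wang and Fan (2022) obtained a bound proportional to the error variance. Cui et al. (2023), building on Wang et al. (2020), combined the Wilcoxon rank loss with a nuclear-norm penalty. Their *rank matrix lasso* is meant to be robust, efficient and free of tuning at once, and their simulations show large gains under skewed errors. In all these works the benchmark is $\delta$.

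Efficiency should be judged against what the actual error law permits. For smooth densities in matrix denoising, the variance is replaced by the inverse Fisher information (Perry et al., 2018; Montanari et al., 2018). Optimal rank scores for vector regression are studied by Tu et al. (2026). For laws such as the uniform or the exponential, the rate itself changes. Adaptation to such rates has been studied for location parameters and vector regression (Kao et al., 2024; Compton and Valiant, 2025; Compton and Schramm, 2026). For matrix completion, we know of no characterization of these rates and no efficient estimator that attains them.

We give both for all log-concave laws. The contributions are as follows.

**(1)** We construct one sequence of rank scores for which the rank matrix lasso adapts to every log-concave law. It needs no knowledge of the law, its scale, the rank or the size of the entries.

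**(2)** We prove a matching low-degree lower bound for each such law.

**(3)** We find the minimax rate when computation is unlimited. It can be polynomially smaller, but only if the law is asymmetric.

Up to logarithms, three examples are:

| Errors | Minimax rate | Rank matrix lasso and low-degree bound |
|---|---|---|
| Gaussian | $\delta$ | $\delta$ |
| Uniform | $\delta^2$ | $\delta^2$ |
| Exponential | $\delta^2$ | $\min\{r\delta^2,\delta\}$ |

Several tools come from earlier work. The upper bound adapts the golfing scheme of Gross (2011), with the norms of Chen (2015). Our version builds the certificate from observations whose errors have prescribed ranks. Measuring error on a large submatrix, and trimming repeatedly, follow Kelner et al. (2023). Counting sign patterns follows Srebro et al. (2004). Reducing a divergence to one threshold is in the spirit of Pensia et al. (2023). The low-degree bound uses the methods of Schramm and Wein (2022) and Sohn and Wein (2025). Related bounds for block models and Gaussian mixtures are due to Luo and Gao (2024) and Even et al. (2024). Chen (2015) connected planted clique to robust matrix decomposition.

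Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

**Notations.** Put $L=\log m$ and $\delta=rm/n$. Throughout, $m$ exceeds a universal constant, $r\ge2$ and $4m\le n\le m^2$. The letters $c$ and $C$ denote positive universal constants. We write $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the nuclear, operator, Frobenius and entrywise maximum norms. The matrix $A^\circ$ is $A$ minus the average of its entries, and $A$ is *centered* if $A=A^\circ$. For a block $G$ of rows and columns, $A_G$ is the corresponding submatrix.

## 2. Methodology

Section 2.1 introduces the model and the two rates. Section 2.2 defines the estimator, and Section 2.3 its penalty level.

### 2.1 Model

In (1), the $X_l$ are independent and uniform on the $m^2$ matrix units $E_{ij}$, and are independent of the errors. The class $\mathcal A(r,\mu)$, $\mu\ge1$, consists of the matrices $A$ such that $A^\circ$ has rank at most $r$ and the projections onto its column and row spaces have diagonal entries at most $\mu r/m$. The singular values are unrestricted.

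A block is *large* if it omits at most $m/L^2$ rows and at most $m/L^2$ columns. An additive constant cannot be separated from an unknown error law, so we use the loss

$$\operatorname{err}(\Delta)=\min_{t\in\mathbb R}\ \min_{G\text{ large}}\ \frac1{m^2}\sum_{(i,j)\in G}(\Delta_{ij}-t)^2 .$$

For an error density $f$, write $f_x=f(\cdot-x)$. The Le Cam divergence with weight $\rho$ is

$$I_\rho(x)=\rho(1-\rho)\int\frac{(f_x-f)^2}{(1-\rho)f+\rho f_x}=1-\int\frac{ff_x}{(1-\rho)f+\rho f_x}. \tag{2}$$

It is the fraction of the variance of a Bernoulli$(\rho)$ variable $b$ that is explained by observing $xb+\varepsilon$. Define

$$R_{\rm s}(\delta)=\sup\{x^2/2:\ I_{1/2}(x)\le\delta\},$$

$$R_{\rm c}(\delta)=\sup\{\rho x^2:\ x\in\mathbb R,\ 1/r\le\rho\le1/2,\ I_\rho(x)\le\delta\}.$$

Since $I_{1/2}$ is within a constant factor of the squared Hellinger distance, $R_{\rm s}$ is a squared Hellinger modulus (Donoho and Liu, 1991). The modulus $R_{\rm c}$ also allows larger shifts of one sign, placed on as little as a fraction $1/r$ of the entries. In the examples, $\delta\le1/2$.

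**Example 1 (Gaussian errors)** For any law of unit variance, linear prediction of $b$ gives $R_{\rm c}\le4\delta$. For the standard Gaussian law, $I_{1/2}(x)\le x^2/4$. Hence $R_{\rm s}\asymp R_{\rm c}\asymp\delta$.

**Example 2 (Uniform errors)** For the uniform law on $[0,1]$, $I_\rho(x)=\min\{|x|,1\}$. Hence $R_{\rm s}=R_{\rm c}=\delta^2/2$.

**Example 3 (Exponential errors)** The ratio $I_\rho/(1-I_\rho)$ equals $\rho(e^x-1)$ for $x>0$, and $(1-\rho)(e^{|x|}-1)$ for $x<0$. Hence $R_{\rm s}\asymp\delta^2$ and $R_{\rm c}\asymp\min\{r\delta^2,\delta\}$.

### 2.2 Estimation Method: Rank Matrix Lasso with Universal Scores

For an integer $0<a<n$, put $\bar a=\min\{a,n-a\}$. Call $a$ a *cut* if $\bar a\in\{m,2m,4m,\dots\}$. Define the scores

$$\phi(l)=\sum_{\text{cuts }a}w_a\Big(\frac an-1\{l\le a\}\Big),\qquad w_a=\sqrt{m/\bar a}.$$

They are nondecreasing and sum to zero. Let $e_{(1)}(A)\le\dots\le e_{(n)}(A)$ be the ordered residuals $y_l-\langle X_l,A\rangle$. The estimator is

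$$\widehat A\in\arg\min_{A\text{ centered}}\{Q_n(A)+\lambda\|A\|_*\},\qquad Q_n(A)=\sum_{l=1}^n\phi(l)\,e_{(l)}(A). \tag{3}$$

The loss is the convex dispersion of Jaeckel (1972), so (3) has the form proposed by Cui et al. (2023). It is also a weighted composite quantile loss (Zou and Yuan, 2008). Unlike Wilcoxon scores, these scores give equal variance to each dyadic range of tail probabilities.

### 2.3 The Choice of the Tuning Parameter

Let $R_l$ be the rank of $\varepsilon_l$, with ties broken at random, and put $S=\sum_l\phi(R_l)X_l$. The results hold for every $\lambda$ with

$$\max\{1,2\|S\|_{\rm op}\}\le\lambda\le C_0L, \tag{4}$$

where $C_0$ is a universal constant. We take $\lambda=C_0L$ unless stated otherwise.

For i.i.d. errors the ranks form a uniform permutation that is independent of the design. One may therefore also simulate a quantile of the left side of (4), as Cui et al. (2023) do. They handle the intercept with random signs, which preserves pivotality only for symmetric errors (their Remark 19). The centering constraint preserves it for all errors.

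## 3. Non-asymptotic Properties

We begin with a bound that holds for any fixed error vector. Sections 3.1–3.3 specialize it to log-concave laws and give the lower bounds.

Put $s=\mu r$ and $K=L^8$, and let $\Theta$ be the set of powers of two in $[1,\sqrt s]$. A cut $a$ divides the ranks into side $+1$, where $l>a$, and side $-1$, where $l\le a$. Let $\theta\in\Theta$ and $\sigma=\pm1$. A *window pair of type $(\theta,\sigma)$* at $a$ consists of the $h$ ranks nearest the cut on side $\sigma$ and the $h'$ nearest on side $-\sigma$, where

$$h=\lceil K\theta\sqrt{sm\bar a}\,\rceil,\qquad h'=\lceil K\theta^{-1}\sqrt{sm\bar a}\,\rceil .$$

It exists when both sides contain enough ranks. Its *width* is the range of the errors with these ranks. Let $\omega$ be the least number such that every type $(\theta,\sigma)$ has a window pair of width at most $\theta\omega$. If some type has no window pair, set $\omega=\infty$.

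**Theorem 1** *Let $A_0\in\mathcal A(r,\mu)$, and let the errors be arbitrary fixed numbers. With probability at least $1-m^{-10}$, the range (4) is nonempty, and for every $\lambda$ in it every solution of (3) satisfies*

$$\operatorname{err}(\widehat A-A_0)\le CL^4\omega^2,\qquad \|\widehat A-A_0^\circ\|_\infty\le m^2\omega .$$

The error is thus governed by the tightest spacings of the ordered errors near the cuts. The estimator does not need to know where these occur.

**Remark 2** No moments are needed. Suppose the errors are i.i.d. with density at least $1/\tau$ between their first and ninth deciles, and $n\ge CK^2s^2m$. A cut with $\bar a>n/4$ then gives $\omega^2\le C\tau^2K^2sm/n$ with high probability. This covers Cauchy and log-normal errors.

### 3.1 Adaptation to Log-Concave Errors

**Assumption 3** *The errors are i.i.d. with a log-concave density $f$, which may depend on $m$ and $n$. Moreover, $n\ge\mu^2rmL^{18}$.*

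**Theorem 4** *Under Assumption 3, for every $A_0\in\mathcal A(r,\mu)$, with probability at least $1-m^{-9}$,*

$$\operatorname{err}(\widehat A-A_0)\le\mu^4L^{C}R_{\rm c}(\delta).$$

For uniform errors the rate is $\delta^2$, whereas the bounds of Cui et al. (2023) and Wang and Fan (2022) cannot fall below order $\delta$.

### 3.2 The Statistical and Computational Limits

**Theorem 5** *Suppose that Assumption 3 holds and that $f$ is known.*

*(a) There is an estimator $\widetilde A$ such that, for every $A_0\in\mathcal A(r,\mu)$, we have $\operatorname{err}(\widetilde A-A_0)\le L^CR_{\rm s}(\delta)$ with probability at least $1-m^{-8}$.*

*(b) If $\mu\ge CL$ and $r\le\sqrt m/L$, no estimator achieves $\operatorname{err}\le cR_{\rm s}(\delta)$ with probability $0.99$ for every $A_0\in\mathcal A(r,\mu)$.*

The estimator in (a) uses exhaustive search. To study efficient estimators, define a prior $\Pi(\rho,x)$ as follows. Give the columns independent uniform labels $z_j\in\{1,\dots,r\}$. Let $B\in\{0,1\}^{m\times r}$ have independent Bernoulli$(\rho)$ entries, and set

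$$b_{ij}=B_{i,z_j},\qquad A_0=xb.$$In the *Poisson model*, each entry $e$ receives a list $Y_e$ of Poisson$(2n/m^2)$ many independent noisy observations. Model (1) can be simulated from it, except with probability $e^{-cn}$.

A function has *degree at most $D$* if it is an $L^2$ limit of sums of bounded functions, each depending on at most $D$ of the $Y_e$. This coordinate degree (Kunisky, 2024) allows arbitrary entrywise transformations, including likelihood ratios.

**Theorem 6** *Suppose that Assumption 3 holds, $\mu\ge CL$, $D\ge2$ and $D^2\le r\le\sqrt m/L$. There are $\rho$ and $x$ for which the following hold in the Poisson model under $\Pi(\rho,x)$.*

*(a) Every estimator $\widetilde A$ whose entries have degree at most $D$ satisfies $\mathbb E\|\widetilde A-A_0\|_F^2\ge\rho x^2m^2/4$.*

*(b) Suppose an estimator in model (1) achieves $\operatorname{err}\le cD^{-28}R_{\rm c}(\delta)$ with probability $0.99$ on all of $\mathcal A(r,\mu)$. Then it can be converted in polynomial time into an estimator with $\mathbb E\|\widetilde A-A_0\|_F^2\le\rho x^2m^2/10$.*

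**Remark 7** Take $D$ and $\mu$ polylogarithmic in $m$. An algorithm that improves on (3) by more than logarithmic factors, for even one log-concave law, must outperform every function of degree $D$. This is standard evidence of computational hardness, though not an unconditional proof of it. When $r<D^2$, Theorem 5(b) and Proposition 8 exclude such an improvement outright.

### 3.3 The Role of Skewness

**Proposition 8** *Under Assumption 3, $R_{\rm s}(\delta)\le R_{\rm c}(\delta)\le2rR_{\rm s}(\delta)$. If $f$ is symmetric about some point, then $R_{\rm c}(\delta)\le CL^4R_{\rm s}(\delta)$.*

For symmetric log-concave errors and polylogarithmic $\mu$, program (3) therefore attains $R_{\rm s}$ up to logarithms. Example 3 shows that the factor $r$ occurs for skewed errors. In that example a gap also follows from planted clique.

Consider a bipartite graph with $m$ vertices on each side, in which each edge is present independently with probability $1/2$. In the *planted* version, each vertex is selected independently with probability $1/(2r)$, and all selected pairs are joined. For $r\ge m^{1/2+\gamma}$, the planted clique conjecture says that no polynomial-time test distinguishes the two versions with constant advantage.

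**Theorem 9** *Let the errors be standard exponential, $n=m^2$, and $r=\lceil m^{1/2+\gamma}\rceil$ for a fixed $0<\gamma<1/6$. Under the planted clique conjecture, no polynomial-time estimator achieves $\operatorname{err}\le1/(rL^3)$ with probability $0.99$ on all of $\mathcal A(r,4)$.*

As $\gamma\to0$, this lower bound and Theorem 4 both approach $m^{-1/2}$, while Theorem 5(a) approaches $m^{-1}$.

## 4. Conclusion and Discussion

One rank-based convex program adapts to every log-concave error law, and its rate matches a low-degree lower bound for each law. For skewed laws, that rate can be polynomially larger than the minimax rate.

Two limitations remain. First, the powers of $\log m$ are large, so the results identify polynomial orders and do not predict performance at moderate sizes. Second, the upper bounds assume uniform sampling and omit $m/\log^2m$ rows and columns. We have not proved the same rates in the full Frobenius norm.

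## Appendix

Auxiliary lemmas are collected in Appendix F.

## Appendix A: Proof of Theorem 1

Absorb a constant into the errors so that $A_0$ is centered. Relabel the observations so that $\varepsilon_1\le\dots\le\varepsilon_n$. The $X_l$ remain independent and uniform.

Let $A_0=U\Sigma V^\top$ be a compact singular value decomposition, and put $P=UU^\top$ and $Q=VV^\top$. Let $\mathcal PW=PW+WQ-PWQ$. Define $\|W\|_\diamond$ as the larger of two numbers: $(m/s)\|W\|_\infty$, and $\sqrt{m/s}$ times the largest Euclidean norm of a row or column of $W$. Incoherence gives $\|UV^\top\|_\diamond\le1$ and $\|\mathcal PE_{ij}\|_\diamond\le3$.

**The score matrix.** We have $|\phi(l)|\le7$. The summands of $\phi$ for cuts $a,a'$ with $\bar a\le\bar a'$ have inner product at most $m\sqrt{\bar a/\bar a'}$. Hence $\sum_l\phi(l)^2\le CmL$.

Since $\mathbb ES=0$, we can write $S=S_1+S_2$, where $S_1$ and $S_2$ are the sums over odd and even $l$ minus their means. By Lemma 11, with probability at least $1-2m^{-20}$,

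$$\|S_k\|_{\rm op}+\|\mathcal PS_k\|_\diamond\le CL,\qquad k=1,2. \tag{A.1}$$

This fixes $C_0$.

**The windows.** We may assume $\omega<\infty$. For each type $\tau=(\theta,\sigma)$, fix a cut $a=a(\tau)$ and a window pair of width at most $\theta\omega$. Call its windows $H_\tau$ and $H'_\tau$, of sizes $h$ and $h'$. Both sides of the cut contain at least $h'$ ranks, so $h'\le\bar a$. It follows that

$$w_a\le\frac1K,\quad h\ge K^2sm,\quad h'\ge\frac{K^2sm}{\theta^2},\quad w_ah\ge K\theta m\sqrt s,\quad w_ah'\ge\frac{Km\sqrt s}\theta. \tag{A.2}$$

In particular, $s\le m$.

**The basic inequality.** For a centered $\Delta$, put

$$d_a=e_{(a)}(A_0+\Delta)-\varepsilon_a,\qquad g_{al}=\langle X_l,\Delta\rangle+d_a .$$

Let $\sigma_{al}$ be the side of $a$ that contains $l$. For any numbers $e_l$,

$$\sum_{l\le a}(e_l-e_{(l)})=\sum_{l\le a}(e_l-e_{(a)})_++\sum_{l>a}(e_{(a)}-e_l)_+ .$$

Consequently,

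$$\mathcal B:=Q_n(A_0+\Delta)-Q_n(A_0)+\langle S,\Delta\rangle=\sum_aw_a\sum_l\big(\sigma_{al}g_{al}-|\varepsilon_l-\varepsilon_a|\big)_+ . \tag{A.3}$$

Write $\Delta'=\mathcal P\Delta$, $\Delta''=\Delta-\Delta'$ and $\Psi=\mathcal B+\|\Delta''\|_*$. The subgradients of the nuclear norm give

$$\|A_0+\Delta\|_*\ge\|A_0\|_*+\langle UV^\top,\Delta\rangle+\|\Delta''\|_* .$$

For $\Delta=\widehat A-A_0$, optimality and (4) therefore imply

$$\Psi/2\le\langle\mathcal PS_1+\mathcal PS_2-\lambda UV^\top,\Delta\rangle. \tag{A.4}$$

A *target* is a pair $(W,u)$ with $W=\mathcal PW$ and a vector $u=(u_\tau)$ indexed by the types. Its *size* is $\max\{\|W\|_\diamond,\max_\tau|u_\tau|/m\}$. Its *value* is $\langle W,\Delta\rangle+\sum_\tau u_\tau d_{a(\tau)}$. Put

$$\Phi=L^2\Psi/K+Lm\sqrt s\,\omega,\qquad M=\max\{\|\Delta'\|_\infty,\ \max_\tau|d_{a(\tau)}|\}.$$

**Lemma 10** *Fix a target of size at most one and a parity. There is an event of probability at least $1-m^{-19}$, depending only on the $X_l$ with $l$ of that parity, on which the value is at most $C\Phi+m^{-18}M$ for every centered $\Delta$.*

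**Proof** Let $N=\lceil30L\rceil$. Divide the indices of the given parity into $N$ batches by their residues modulo $2N$. Each batch contains at least a fraction $1/(4N)$ of every window. We describe one step, which uses one batch $\mathcal J$.

Write $W=\sum_\tau W^\tau$. The part $W^{(\theta,\sigma)}$ keeps the entries of sign $\sigma$ with $\theta<m|W_{ij}|/\sqrt s\le2\theta$. For $\theta=1$ it also keeps all smaller entries of that sign. Since $\|W\|_F^2\le s$, we have $\sum_{ij}|W^\tau_{ij}|\le m\sqrt s/\theta$. Thus $\kappa_\tau=u_\tau-\sum_{ij}W^\tau_{ij}$ satisfies $|\kappa_\tau|\le2m\sqrt s/\theta$.

Let $H''_\tau$ be whichever of the two windows lies on side $\operatorname{sign}(\kappa_\tau)$. Define

$$\zeta_{\tau l}=\frac{m^2\langle W^\tau,X_l\rangle}{|H_\tau\cap\mathcal J|}1\{l\in H_\tau\cap\mathcal J\}+\frac{\kappa_\tau}{|H''_\tau\cap\mathcal J|}1\{l\in H''_\tau\cap\mathcal J\}.$$

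Every nonzero $\zeta_{\tau l}$ has sign $\sigma_{al}$. By (A.2),

$$|\zeta_{\tau l}|\le16Nw_a/K\le16N/K^2 .$$

The variance parameter of Lemma 11 for these coefficients is at most

$$CN\Big(\frac{sm}h+\frac{\kappa_\tau^2}{mh'}\Big)\le\frac{CN}{K^2}.$$

Put $Z=\sum_{\tau,l}(\zeta_{\tau l}X_l-\mathbb E\zeta_{\tau l}X_l)$ and $v_\tau=\sum_l(\zeta_{\tau l}-\mathbb E\zeta_{\tau l})$. There are $O(L)$ types. Lemma 11 and the scalar Bernstein inequality give, except with probability $CLm^{-20}$,

$$\|Z\|_{\rm op}+\|\mathcal PZ\|_\diamond\le CL^2/K,\qquad|v_\tau|\le m/2 .$$

The random part of $\zeta_{\tau l}$ has a fixed sign, so also $\sum_l|\zeta_{\tau l}|\le4m\sqrt s/\theta$.

The mean of $\sum_l\zeta_{\tau l}X_l$ is $W^\tau$ plus a constant matrix, and the mean of $\sum_l\zeta_{\tau l}$ is $u_\tau$. Since $\Delta$ is centered, the value of $(W,u)$ equals

$$\sum_{\tau,l}\zeta_{\tau l}\,g_{a(\tau)l}-\langle Z,\Delta''\rangle+\text{value of }(-\mathcal PZ,-v).$$

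On a window, $|\varepsilon_l-\varepsilon_a|\le\theta\omega$. By (A.3), each type contributes at most $16N\mathcal B/K+4m\sqrt s\,\omega$ to the first sum. The first two terms are therefore at most $C\Phi$, and the new target has size at most $1/2$.

Repeat the step with fresh batches, conditioning on the earlier ones and rescaling the target. The bounds sum geometrically. After $N$ steps the target has size at most $m^{-20}$, and hence value at most $m^{-18}M$. ∎

**Proof of Theorem 1** Apply Lemma 10 to all targets $(\pm\mathcal PE_{ij}/3,0)$, and to all targets $(0,u)$ with $u$ a signed unit vector. This gives $M\le C\Phi$.

Next apply it to $-UV^\top$, and to each $\mathcal PS_k/(CL)$ using the parity opposite to that of $S_k$. Then (A.4) gives $\Psi\le CL\Phi$. Since $K=L^8$,

$$\Psi+M\le CL^2m\sqrt s\,\omega. \tag{A.5}$$

This proves the second claim of the theorem. It also proves the first if $\omega=0$.

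Suppose $\omega>0$. Let $Z$ be $\Delta$ minus a median of its entries. Choose $x_*=CL^2\omega\ge2\omega$ so that $\Psi\le m\sqrt s\,x_*$. We apply Lemma 12 with $Z_2=\Delta''$. Only its counting hypothesis remains to be checked.

A binomial variable $\xi$ satisfies $\mathbb P(\xi\le\mathbb E\xi/2-t)\le e^{-t}$. So, except with probability $e^{-m}$, every chosen window $H$, every $q\ge1$ and every $E\in\mathcal E_q$ satisfy

$$\#\{l\in H:X_l\text{ falls in }E\}\ge\frac{|H||E|}{2m^2}-CqmL. \tag{A.6}$$

By (A.2), the quantity $q_\theta mL$ is at most $Ch'/L^8$ and at most $Ch/(L^8\theta^2)$.

Fix $x\ge x_*$, an $x$-regular block $G$ and a type $\tau=(\theta,\sigma)$ with cut $a$. Write $g_{al}=\langle X_l,Z\rangle+d$.

We first show that $\sigma d\ge-2\theta x$. Regularity gives $E\in\mathcal E_{q_\theta}$ with

$$G\cap\{\sigma Z\le0\}\subseteq E\subseteq\{\sigma Z<\theta x\}.$$

Since $Z$ has median zero, $|E|\ge m^2/3$. By (A.6), at least $h'/8$ observations of $H'_\tau$ fall in $E$. If $\sigma d<-2\theta x$, each of them contributes at least $w_a\theta x/2$ to (A.3). Then $\mathcal B\ge Km\sqrt s\,x/16$, a contradiction.

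Now take $E\in\mathcal E_{q_\theta}$ with

$$G\cap\{\sigma Z\ge4\theta x\}\subseteq E\subseteq\{\sigma Z>3\theta x\}.$$

Each observation of $H_\tau$ that falls in $E$ contributes at least $w_a\theta x/2$ to (A.3). Hence

$$\frac{|E|}{m^2}\le\frac{4\mathcal B}{w_ah\theta x}+\frac C{L^8\theta^2}\le\frac1{L^7\theta^2}.$$

Lemma 12 gives $\operatorname{err}(\Delta)\le25x_*^2$. None of the events used depends on $\lambda$. ∎

## Appendix B: Proof of Theorem 4

Let $F$ be the error distribution function. For log-concave $f$, the function $J=f\circ F^{-1}$ is concave on $(0,1)$ (Bobkov, 1996). Let $R'$ be defined like $R_{\rm c}$, but with $\rho\ge1/s$. Put $\delta_1=C_2LK^2sm/n$ for a large constant $C_2$.

Fix $\theta\in\Theta$ and let $\rho=\min\{\theta^{-2},1/2\}$. Choose $x>0$ with $I_\rho(x)=\delta_1$. Then $x^2\le2\theta^2R'(\delta_1)$. Lemma 13(c) gives $0\le v<v'\le1$ such that, with $\nu=v'-v$ and $\beta=\min\{v',1-v'+\rho\nu\}$,

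$$\int_v^{v'}\frac{du}{J(u)}\le x,\qquad\frac{\rho\nu^2}\beta\ge\frac{c\delta_1}L. \tag{B.1}$$

Since $\beta\ge\rho\nu$, this implies $n\beta\ge n\rho\nu\ge K^2m$.

We claim that there is a cut $a$ with $\bar a\le5\beta n$ such that, for $u=a/n$, the function $F^{-1}$ increases by at most $2x$ on $[u-\nu/8,\ u+\rho\nu/8]$.

*Case $\beta<\nu/8$.* Here $\beta=1-v'+\rho\nu$. Choose a cut with $2\beta\le1-u<4\beta$. Then $u+\beta\le v'$ and $u-\nu/2\ge1-\nu\ge v$. The claim follows from (B.1).

*Case $\beta\ge\nu/8$.* Let $u_0=(v+v')/2$ and $\bar u_0=\min\{u_0,1-u_0\}$. Then $\nu/2\le\bar u_0\le5\beta$. Choose a cut on the same side of $1/2$ as $u_0$, with $\bar u_0/2<\bar a/n\le\bar u_0$. Concavity gives $J\le2J(u_0)$ on $[v,v']$, so $\nu/J(u_0)\le2x$. It also gives

$$J(t)\ge J(u_0)\min\Big\{\frac t{u_0},\frac{1-t}{1-u_0}\Big\}\ge\frac{J(u_0)}4\qquad\text{for }|t-u|\le\nu/8 .$$

The claim follows.

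For large $C_2$, (B.1) gives $h\le n\nu/16$ and $h'\le n\rho\nu/16$ at this cut. For $t\in\{\nu,\rho\nu\}$, consider the number of $F(\varepsilon_l)$ below a point at distance $t/8$ from $u$. Its variance is at most $\bar a+nt$. Both $nt$ and $(nt)^2/\bar a$ are at least $m$. By Bernstein's inequality, this number is within $nt/16$ of its mean, except with probability $2e^{-cm}$.

The window pair of type $(\theta,-1)$ at $a$ then has width at most $2x$. Reflecting the errors handles type $(\theta,+1)$. A union bound gives $\omega^2\le8R'(\delta_1)$.

Replacing $\rho$ by $\max\{\rho,1/r\}$ and using Lemma 13(b) shows that $R'(\delta_1)\le R_{\rm c}(\mu\delta_1)$. Also $\mu\delta_1=C_2\mu^2L^{17}\delta\le1/2$. Lemma 13(a) now gives

$$\omega^2\le C\mu^4L^{34}R_{\rm c}(\delta). \tag{B.2}$$

Apply Theorem 1 conditionally on the errors. ∎

## Appendix C: Proof of Theorem 5

**(a)** Choose $x_*>0$ with $I_{1/2}(x_*)=L^{17}\delta$. By Lemma 13(a),

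$$2R_{\rm s}(\delta)\le x_*^2\le8L^{34}R_{\rm s}(\delta).$$

Lemma 13(c) gives two nested half-lines $\Gamma_1,\Gamma_2$ whose endpoints are $x_*$ apart, and whose error probabilities $p_1,p_2$ satisfy $(\sqrt{p_1}-\sqrt{p_2})^2\ge cL^{16}\delta$.

Let $N_k(A,E)$ count the observations that fall in $E$ and whose residual from $A$ lies in $\Gamma_k$. Call $A$ *consistent* if

$$\Big|\sqrt{N_k(A,E)}-\sqrt{np_k|E|/m^2}\Big|\le C\sqrt{qmL}$$

for $k=1,2$, all $q\ge1$ and all $E\in\mathcal E_q$. By Bernstein's inequality and a union bound, $A_0$ is consistent except with probability $e^{-m}$.

Among consistent matrices with $\operatorname{rank}(A^\circ)\le r$, choose $\widetilde A$ to minimize $\|A^\circ-\widehat A\|_\infty$ up to an additive $x_*$. If there is no such matrix, output zero. Put $Z=\widetilde A-A_0$, which has rank at most $3r$.

Suppose that $\sigma Z\ge x_*$ on a set $E\in\mathcal E_q$. Label the half-lines so that $p_1<p_2$. The shift of the residuals forces either $N_2(\widetilde A,E)\le N_1(A_0,E)$ or $N_1(\widetilde A,E)\ge N_2(A_0,E)$. Both matrices are consistent, so

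$$|E|/m^2\le Cq/(rL^{15}). \tag{C.1}$$

This gives the counting hypothesis of Lemma 12 with $s=r$.

Theorem 1, (B.2) and Proposition 8 give $\|Z^\circ\|_\infty\le m^4x_*$. By (C.1) with $q=1$, neither $Z$ nor $-Z$ is at least $x_*$ everywhere. Thus $\|Z\|_\infty\le3m^4x_*$. Lemma 12 applies with $Z_2=0$, and gives $\operatorname{err}(Z)\le25x_*^2$.

**(b)** Take $\rho=1/2$, and choose $x$ with $I_{1/2}(x)=c_1\delta$ for a small constant $c_1$. Then $x^2\ge cR_{\rm s}(\delta)$ by Lemma 13(a).

Work in the Poisson model under $\Pi(\rho,x)$, and reveal the labels. With high probability, each $B_{ik}$ is observed a Poisson number of times with mean at most $4/\delta$. By Lemma 14, these observations explain at most a fraction $Cc_1$ of its variance. Every estimator therefore has $\mathbb E\|\widetilde A-A_0\|_F^2\ge\rho x^2m^2/4$. Lemma 16 completes the proof. ∎

## Appendix D: Proof of Theorem 6

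By Lemma 13(a), choose $\rho\in[1/r,1/2]$ and $x$ with

$$I_\rho(x)\le c_1D^{-14}\delta,\qquad\rho x^2\ge cD^{-28}R_{\rm c}(\delta),$$

where $c_1$ is small. Part (b) is then Lemma 16.

For (a), view entries as edges between rows and columns, and put $\beta_e=b_e-\rho$. Fix an edge $o$. It suffices to show that $\mathbb E(g-\beta_o)^2\ge\rho/4$ for every sum $g$ of bounded functions of at most $D$ coordinates.

**Step 1: splitting the likelihood.** Let $P_0,P_1$ be the laws of $Y_e$ given $b_e=0,1$. Put $\pi_0=1-\rho$, $\pi_1=\rho$, $\bar P=\pi_0P_0+\pi_1P_1$, and

$$\psi=\frac{d(P_1-P_0)}{d\bar P},\qquad\chi=\int\psi^2d\bar P,\qquad\eta=\rho(1-\rho)\chi .$$

Lemma 14 applies because $2nI_\rho(x)/m^2\le r/m\le\rho$. It gives

$$\eta\le CnI_\rho(x)/m^2\le1/2. \tag{D.1}$$

For $t=0,1$, let $\xi_t=\pi_t(\psi-\mathbb E_{P_t}\psi)/(1-\eta)$ and $\nu_t=\xi_tP_t$. We have $\mathbb E_{P_1}\psi=(1-\rho)\chi$ and $\mathbb E_{P_0}\psi=-\rho\chi$. Hence each $\nu_t$ has total mass zero, and

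$$\nu_0+\nu_1=P_1-P_0,\qquad\sum_t\mathbb E_{P_t}\xi_t^2/\pi_t\le4\chi. \tag{D.2}$$

**Step 2: an orthogonal representation.** Let $\alpha$ and $\gamma$ range over sets of at most $D$ edges, each edge carrying a mark $t(e)\in\{0,1\}$. Inclusions respect the marks. Write $\beta_\alpha=\prod_{e\in\alpha}\beta_e$.

Given $b$, the law of $Y_e$ is $\bar P+\beta_e(\nu_0+\nu_1)$. Therefore

$$\mathbb E[g\mid b]=\sum_\alpha g_\alpha\beta_\alpha,\qquad g_\alpha=\int g\ \prod_{e\in\alpha}d\nu_{t(e)}\prod_{e\notin\alpha}d\bar P .$$

Call the labels *proper* for $\gamma$ if edges of $\gamma$ in the same row have different column labels. This has probability at least $1/2$, since $r\ge D^2$. Let $F_\gamma$ be the event that the labels are proper and $b_e=t(e)$ for all $e\in\gamma$. Put

$$\Xi_\gamma=\frac{1_{F_\gamma}}{\mathbb P(F_\gamma)}\prod_{e\in\gamma}\xi_{t(e)}(Y_e).$$

These variables are orthogonal. An edge that belongs to only one of two sets contributes a conditionally centered factor, and conflicting marks give disjoint events. By (D.2), the sum of $\mathbb E\Xi_\gamma^2$ over all markings of a fixed set of $k$ edges is at most $2(4\chi)^k$. Moreover,

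$$\mathbb E[g\,\Xi_\gamma]=\sum_{\alpha\supseteq\gamma}g_\alpha\,\mathbb E[\beta_{\alpha\setminus\gamma}\mid F_\gamma].$$

Define numbers $\kappa_\alpha$ recursively by

$$\sum_{\gamma\subseteq\alpha}\kappa_\gamma\,\mathbb E[\beta_{\alpha\setminus\gamma}\mid F_\gamma]=\mathbb E[\beta_o\beta_\alpha]. \tag{D.3}$$

Then $\mathbb E[g\beta_o]=\mathbb E[g\sum_\gamma\kappa_\gamma\Xi_\gamma]$. Completing the square gives

$$\mathbb E(g-\beta_o)^2\ge\rho(1-\rho)-\sum_\gamma\kappa_\gamma^2\,\mathbb E\Xi_\gamma^2. \tag{D.4}$$

**Step 3: only connected graphs contribute.** Clearly $\kappa_\emptyset=0$. Let $\alpha+o$ be the multigraph obtained by adding $o$ to $\alpha$, and let $v(\alpha)$ be its number of vertices.

Suppose $\alpha+o$ is disconnected. Write $\alpha=\alpha_1\cup\alpha_2$, where $\alpha_1+o$ is the component of $o$. By induction, the only proper subsets that contribute to (D.3) are subsets of $\alpha_1$. Vertex-disjoint graphs involve independent variables, so these subsets contribute $\mathbb E[\beta_o\beta_{\alpha_1}]\,\mathbb E\beta_{\alpha_2}$ in total. This equals the right side of (D.3). Hence $\kappa_\alpha=0$.

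**Step 4: moment bounds.** Suppose $\gamma\subsetneq\alpha$, and that both $\gamma+o$ and $\alpha+o$ are connected. Put $d=|\alpha\setminus\gamma|$ and $w=v(\alpha)-v(\gamma)\le d$. We claim that

$$|\mathbb E[\beta_{\alpha\setminus\gamma}\mid F_\gamma]|\le\Lambda^d(\rho r)^{d/2}r^{-w},\qquad\Lambda=4(D+1)^2. \tag{D.5}$$

Given the labels, group the edges of $\alpha$ into *cells* by row and column label. A cell is *free* if it contains no edge of $\gamma$. Conditionally on the labels and $F_\gamma$, free cells carry independent Bernoulli$(\rho)$ variables. The conditional moment vanishes if some free cell has only one edge. Otherwise there are $j\le d/2$ free cells, and the moment is at most $\rho^j$ in absolute value.

Let $t$ be the number of columns of $\alpha+o$ minus their number of distinct labels. Merge all vertices of $\gamma+o$, and then merge columns with equal labels. The resulting graph is connected and has at least $w+1-t$ vertices. Edges in one cell become parallel. The edge $o$ and all edges in cells that are not free become loops. Hence $j\ge w-t$.

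Given $F_\gamma$, the labels are uniform subject to being proper. Revealing them one at a time gives $\mathbb P(t\ge k\mid F_\gamma)\le2\{(D+1)^2/r\}^k$ for $k\ge0$. Thus the left side of (D.5) is at most

$$2(D+1)^{2d}\sum_{0\le j\le d/2}\rho^jr^{j-w}.$$

Since $\rho r\ge1$, this proves (D.5).

Apply the same argument to all edges of $\alpha+o$, without conditioning and without the first merger. For $k=|\alpha|$, it gives

$$|\mathbb E[\beta_o\beta_\alpha]|\le\Lambda^{k+1}(\rho r)^{(k+1)/2}r^{1-v(\alpha)}.$$

At most $D^d$ subsets of $\alpha$ omit $d$ edges. Induction in (D.3) now yields

$$|\kappa_\alpha|\le(3D\Lambda)^{k+1}(\rho r)^{(k+1)/2}r^{1-v(\alpha)}.$$

**Step 5: summation.** At most $(2m)^{v-2}v^{2k}$ edge sets have $k$ edges and $v(\alpha)=v$. Connectedness gives $v-2\le k$. Since $m\ge r^2$, (D.1) gives

$$\sum_\gamma\kappa_\gamma^2\,\mathbb E\Xi_\gamma^2\le\frac\rho r\sum_{k\ge1}\Big(CD^{14}\,\frac m{r^2}\,\rho r\chi\Big)^k\le\frac\rho r\sum_{k\ge1}\Big(\frac{CD^{14}I_\rho(x)}\delta\Big)^k\le\frac\rho r .$$

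As $r\ge4$ and $\rho\le1/2$, the right side of (D.4) is at least $\rho/4$. ∎

## Appendix E: Proofs of Proposition 8 and Theorem 9

**Proof of Proposition 8** The first inequality is immediate. Suppose $I_\rho(x)\le\delta$. Lemma 13(a,b) gives $I_{1/2}(\rho x)\le I_\rho(\rho x)/(2\rho)\le\delta$. Hence $\rho x^2\le2rR_{\rm s}(\delta)$.

Now let $f$ be even, let $x>0$, and let $y_0$ be the upper quartile. Log-concavity of the survival function gives $\mathbb P(\varepsilon>jy_0)\le2^{-j-1}$ for $j\ge1$. Splitting the last integral in (2) at $x/2$ gives

$$1/2\le1-I_\rho(x)\le2\,\mathbb P(\varepsilon>x/2)/\rho .$$

Thus $x\le C_3Ly_0$ for a constant $C_3$. Put $x_1=x/(C_3L)$ and $x_0=\sqrt\rho\,x_1$.

Consider an interval $[y-x_0,y]$ with nonnegative midpoint and probability $\nu$. The density decreases on $[0,\infty)$. By concavity of $f\circ F^{-1}$, it is at least $f(0)/2$ on $[-y_0,0]$. Hence $[y-x_1,y]$ has probability at least $\nu/(2\sqrt\rho)$. The lower bound in Lemma 13(c) gives

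$$\frac{\nu^2}{1-F(y)+\nu}\le8I_\rho(x_1)\le8\delta .$$

By reflection, $\nu^2/\min\{F(y),1-F(y)+\nu\}\le8\delta$ for every interval of length $x_0$. The upper bound in Lemma 13(c) now gives $I_{1/2}(x_0)\le CL\delta$. By Lemma 13(a),

$$\rho x^2=C_3^2L^2x_0^2\le CL^4R_{\rm s}(\delta).\qquad∎$$

**Proof of Theorem 9** Suppose that such an estimator exists, and consider a planted graph. Put $\pi=1/(3r-2)$. Independently for each vertex, assign each of the labels $2,\dots,r-1$ with probability $\pi$. A vertex that receives none of these has the unobserved label $1$ if it was selected, and $0$ otherwise. Label $1$ then also has probability $\pi$.

Let $b_{ij}$ indicate equal nonzero labels. Redraw all edges that meet a vertex with an assigned label: include the edge if $b_{ij}=1$, and toss a fair coin otherwise. The labels $1,\dots,r-1$ are now exchangeable. With high probability, each occurs between $m/(4r)$ and $m/r$ times on each side. The row and column spaces of $b^\circ$ lie in the spans of the label indicators, so every multiple of $b$ belongs to $\mathcal A(r,4)$.

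Let $k=\lceil L\rceil$ and $x=(\log2)/k$. For each pair of vertices, draw $k$ standard exponentials. Condition them on all exceeding $x$ if the pair is an edge, and on the complementary event otherwise. This event has probability $1/2$. By memorylessness, given $b$ the results are independent copies of $xb_{ij}+\varepsilon$. With high probability no entry is sampled more than $k$ times, so we can simulate (1).

Run the estimator, and apply Lemma 15 with $\Lambda=m/r$. With probability $0.99-o(1)$, the output $\hat b$ has total absolute error $O(m^2/(rL))$. By exchangeability and Markov's inequality, its error on the rows and columns with label $1$ is $o(m^2/r^2)$, again with probability $0.99-o(1)$.

After thresholding at $1/2$, some row and some column of $\hat b$ therefore identify the two vertex sets with label $1$, up to $o(m/r)$ vertices. Trying all pairs finds a subgraph of the original graph with sides at least $m/(8r)$ and density at least $0.9$. By a union bound, an unplanted graph has no such subgraph with high probability. This test contradicts the conjecture. ∎

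## Appendix F: Collection of Lemmas

**Lemma 11** *In the notation of Appendix A, let $\zeta_l$ be a function of $X_l$ with $|\zeta_l|\le\beta$. Suppose that $\sum_l\mathbb E[\zeta_l^2\,1\{X_l\text{ lies in row }i\}]\le v$ for every row $i$, and likewise for every column. Put $Z=\sum_l(\zeta_lX_l-\mathbb E\zeta_lX_l)$. With probability at least $1-m^{-20}$,*

$$\|Z\|_{\rm op}+\|\mathcal PZ\|_\diamond\le C(\sqrt{vL}+\beta L).$$

**Proof** Put $t=C(\sqrt{vL}+\beta L)$. The matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) bounds the norm of a sum of independent centered matrices by $t$, with the required probability, when the terms have norm at most $2\beta$ and the matrix variance is at most $v$. This gives $\|Z\|_{\rm op}\le t$.

Rows of $Q$ have norm at most $\sqrt{s/m}$ and entries at most $s/m$. The same inequality therefore bounds each row of $ZQ$ by $t\sqrt{s/m}$, and each entry by $ts/m$. The columns and entries of $PZ$ are handled in the same way. The rows of $PZ$, the columns of $ZQ$, and the rows, columns and entries of $PZQ$ are bounded directly by incoherence and $\|Z\|_{\rm op}\le t$. ∎

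Let $\mathcal E_q$ be the family of sets $\{(i,j):W_{ij}>0\}$ with $\operatorname{rank}(W)\le q$. Warren's bound on sign patterns of polynomials gives $\log|\mathcal E_q|\le CqmL$ (Srebro et al., 2004).

Fix $1\le s\le m$ and a matrix $Z$. Put $q_\theta=\lceil C_1L^7s/\theta^2\rceil$ for a large constant $C_1$. A large block $G$ is *$x$-regular* if, for all $\theta\in\Theta$, $\sigma=\pm1$ and $y\in\mathbb R$, some $E\in\mathcal E_{q_\theta}$ satisfies

$$G\cap\{\sigma Z\ge y+\theta x\}\subseteq E\subseteq\{\sigma Z>y\}.$$

**Lemma 12** *Let $x_*>0$ and $Z=Z_1+Z_2$, where $\operatorname{rank}(Z_1)\le3s$, $\|Z_2\|_*\le m\sqrt s\,x_*$ and $\|Z\|_*\le m^{10}x_*$. Suppose that*

$$|G\cap\{\sigma Z\ge4\theta x\}|\le m^2/(L^7\theta^2)$$

*for all $x\ge x_*$, all $x$-regular $G$, and all $\theta,\sigma$. Then $\operatorname{err}(Z)\le25x_*^2$.*

**Proof** Suppose $\|Z_G\|_*\le20m\sqrt s\,x$ with $x\ge x_*$. By the singular value decomposition, $Z_{ij}=\langle p_i,q_j\rangle$ on $G$, where $\sum_i\|p_i\|^2=\sum_j\|q_j\|^2=\|Z_G\|_*$. Delete the rows and columns whose vectors have squared norm above $t=320L^3\sqrt s\,x$. At most $m/(16L^3)$ of each are deleted. Call the remaining block $G'$.

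By the Johnson–Lindenstrauss lemma, a linear map into dimension $CL(t/(\theta x))^2$ preserves the remaining inner products to within $\theta x/3$. Threshold this approximation of $\sigma Z$ at $y+\theta x/2$, and extend it by zero outside $G'$. This shows that $G'$ is $x$-regular, provided it is large.

Entries on $G'$ are at most $t$ in absolute value, and $\max\Theta>\sqrt s/2$. Summing over dyadic magnitudes gives

$$\|Z_{G'}\|_F^2\le m^2x^2\big(16+128|\Theta|L^{-7}+CL^{-1}\big)\le25m^2x^2 .$$

Hence

$$\|Z_{G'}\|_*\le\sqrt{3s}\,\|Z_{G'}\|_F+\|Z_2\|_*\le10m\sqrt s\,x,$$

and we can repeat the argument with $x/2$.

Start from the whole matrix, with $x/x_*$ the first power of two above $m^{10}$. The step with $x=x_*$ is completed within $16L$ steps, so all the blocks are large. ∎

**Lemma 13** *Let $f$ be log-concave with distribution function $F$, and let $1/m\le\rho\le1/2$.*

*(a) The function $I_\rho$ is continuous and increases from $0$ to $1$ on each side of zero. If $I_\rho(x)\le1/2$ and $0\le t\le1$, then $I_\rho(tx)\le2tI_\rho(x)$. Consequently, both moduli satisfy $R(t\delta)\le4t^2R(\delta)$ for $t\ge1$ and $t\delta\le1/2$.*

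*(b) The ratio $I_\rho(x)/\rho$ is nonincreasing in $\rho$.*

*(c) For $x>0$, put $\nu(y)=F(y)-F(y-x)$. Then*

$$\sup_y\frac{\rho\nu^2/2}{1-F+\rho\nu}\le I_\rho(x)\le m^{-4}+CL\sup_y\frac{\rho\nu^2}{\min\{F,1-F+\rho\nu\}}.$$

**Proof** (a) The last integrand in (2) is $\{(1-\rho)/f(y-x)+\rho/f(y)\}^{-1}$. It is log-concave in $(x,y)$, because sums of log-convex functions are log-convex. By Prékopa's theorem, its integral over $y$ is log-concave in $x$. Thus $-\log(1-I_\rho)$ is convex, nonnegative and zero at zero. This gives monotonicity and both inequalities. Continuity and the limits follow from (2), since translation is continuous in $L^1$ and $\int\min\{f,f_x\}\to0$.

(b) The ratio equals $\int(f_x-f)^2/\{f+\rho f_x/(1-\rho)\}$.

(c) The lower bound is the Cauchy–Schwarz inequality on $(y,\infty)$.

For the upper bound, call the supremum $T$ and put $g=f_x/f$. By log-concavity, $g$ is nondecreasing. Also,

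$$I_\rho(x)\le\rho\int\frac{(f_x-f)^2}{f+\rho f_x}.$$

For $0<t\le1$, the set $\{g\le1-t\}$ is a lower half-line, and at its endpoint $\nu\ge tF$. Hence $\rho t^2\,\mathbb P(g(\varepsilon)\le1-t)\le T$.

For $0<t\le1/\rho$, the set $\{g\ge1+t\}$ is an upper half-line, and at its endpoint $\nu\ge t(1-F)$. Hence $\rho t^2\,\mathbb P(g(\varepsilon)\ge1+t)\le\rho t\nu\le2T$.

Taking $t=1/\rho$ shows that the region $g\ge1+1/\rho$ contributes at most $\nu\le2T$. The region $|g-1|\le m^{-2}$ contributes at most $m^{-4}$. The rest splits into $O(L)$ dyadic ranges of $|g-1|$, each contributing at most $CT$. ∎

**Lemma 14** *Let $b$ be Bernoulli$(\rho)$ with $\rho\le1/2$. Observe a Poisson$(t)$ number of conditionally independent copies of $xb+\varepsilon$. If $tI_\rho(x)\le\rho$, the fraction of the variance of $b$ that they explain is at most $CtI_\rho(x)$.*

**Proof** Put $g=\min\{f_x,f/\rho\}$, $u=\int(g-f)^2/f$ and $v=\int(f_x-g)$. The first integrand in (2) is at least $(f_x-f)^2/(2f)$ where $g=f_x$, and at least $f_x/(8\rho)$ elsewhere. Hence $u+v/\rho\le CI_\rho(x)/\rho$.

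For $j$ observations, split $f_x^{\otimes j}-f^{\otimes j}$ at $g^{\otimes j}\le f_x^{\otimes j}$. This gives

$$\int\frac{(f_x^{\otimes j}-f^{\otimes j})^2}{(1-\rho)f^{\otimes j}+\rho f_x^{\otimes j}}\le4\{(1+u)^j-1+2jv\}+\frac{2jv}\rho .$$

Average over $j$, using $\mathbb E(1+u)^j=e^{tu}\le1+Ctu$, and multiply by $\rho(1-\rho)$. ∎

**Lemma 15** *Let $b$ be a zero-one matrix with at most $0.6m^2$ ones, and at most $\Lambda$ ones in each row and column. Suppose $\operatorname{err}(A-xb)\le\epsilon x^2$, where $x\ne0$ and $\epsilon\le10^{-3}$. From $A$, $x$ and $\Lambda$ one can compute, in polynomial time, a matrix $\hat b\in[0,1]^{m\times m}$ with*

$$\sum_{ij}|\hat b_{ij}-b_{ij}|\le192\epsilon m^2+6\Lambda m/L^2 .$$

**Proof** Take the block and the constant that attain the minimum in $\operatorname{err}$. Call an entry *bad* if it lies outside the block, or if its error, after removing the constant, exceeds $|x|/8$. Fewer than a tenth of the entries are bad.

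Subtract from $A/x$ the lower quartile of its entries, and threshold at $1/2$. The resulting zero-one matrix $\tilde b$ equals $b$ at every good entry. Let $\hat b$ maximize the sum of its entries, subject to $0\le\hat b\le\tilde b$ and to row and column sums at most $\Lambda$.

Both $b$ and $\hat b$ have mass at most $t=64\epsilon m^2+2\Lambda m/L^2$ on the bad entries. The restriction of $b$ to the good entries is feasible, and $\hat b\le b$ there. So the deficit of $\hat b$ on the good entries is at most $t$. The total error is at most $3t$. ∎

**Lemma 16** *Let $r\le\sqrt m/L$, $\mu\ge CL$ and $1/r\le\rho\le1/2$. Suppose an estimator achieves $\operatorname{err}\le10^{-4}\rho x^2$ with probability $0.99$ on all of $\mathcal A(r,\mu)$. It can be converted in polynomial time into an estimator with $\mathbb E\|\widetilde A-A_0\|_F^2\le\rho x^2m^2/10$ in the Poisson model under $\Pi(\rho,x)$.*

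**Proof** By Bernstein's inequality, the following hold with probability at least $1-m^{-5}$:

- Each label occurs between $m/(2r)$ and $2m/r$ times.
- Each row of $B$ has at most $CL\rho r$ ones.
- Each column mean of $B$ is within $C\sqrt{\rho L/m}$ of $\rho$.
- The Gram matrix of the columns of $B-\rho$ has diagonal entries at least $\rho m/3$. Its other entries are at most $C(\rho\sqrt{mL}+L)$ in absolute value.

By Gershgorin's theorem, the least singular value of $B-\rho$ is at least $\sqrt{\rho m}/2$. Replacing $\rho$ by the average entry of $b$ changes this matrix by at most $C\sqrt{r\rho L}$ in operator norm. The resulting matrix has the same column space as $b^\circ$, and its rows have squared norm at most $CL\rho r$. The row space of $b^\circ$ is spanned by the label indicators. Hence $xb\in\mathcal A(r,CL)$.

Simulate (1), run the estimator, and apply Lemma 15 with $\Lambda=CL\rho m$. Replace $\hat b$ by zero if its entries sum to more than $2\rho m^2$, and output $x\hat b$.

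On the event above, $\|\hat b-b\|_F^2$ is at most $0.03\rho m^2$ when the estimator succeeds, and at most $4\rho m^2$ when it fails. The remaining events contribute $O(m^{-3})$ to the expectation. ∎
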